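# The Perceptron Is Nearly Optimal Among All Local Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule is *local* if each weight is computed from the history of its own input and from signals that all weights share. The Perceptron, Winnow and coordinate-wise optimizers such as Adam are local. Cutting-plane methods, which can need exponentially fewer mistakes, are not. We study the price of locality in online learning from counterexamples, allowing randomization, unlimited memory and unlimited computation. For data with margin $\gamma$, we prove that every local rule can be forced to make $\Omega(1/\gamma^2)$ mistakes already in dimension $d=O(\log(1/\gamma))$. This matches the Perceptron up to a constant, whereas $O(\log^2(1/\gamma))$ mistakes suffice without locality. The bound extends to networks of any depth whose first layer learns locally and has at most $d/6$ neurons. For threshold functions on $\{\pm1\}^n$ we prove a lower bound of $2^{\Omega(n/\log n)}$, which matches the Perceptron's $2^{O(n\log n)}$ up to logarithmic factors in the exponent.

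## 1 Introduction

There are two familiar ways to learn a halfspace online. The Perceptron updates each weight from its own input and the label, and makes at most $1/\gamma^2$ mistakes on data with margin $\gamma$ (Novikoff, 1962). On Boolean inputs the margin may be exponentially small, and the Perceptron may then need exponentially many updates (Minsky and Papert, 1969). Cutting-plane methods need only polynomially many mistakes (Maass and Turán, 1994), but they compute each weight from all coordinates of the past examples.

Whether this global access is necessary is an old question, motivated by the limited information available to a physical synapse. Maass and Turán (1994) proved exponential lower bounds for a family of distributed rules that includes the Perceptron and Winnow. Servedio (2002) conjectured that no local algorithm learns linear threshold functions efficiently. The classical arguments, however, use the particular form of an update or the small number of states that a weight can reach. They do not apply to a synapse that remembers its entire history. Such synapses might even signal to one another through their effect on the next counterexample.

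In this paper we ask for the best mistake bound of *any* local rule in the counterexample model of Maass and Turán. We determine it up to a constant factor for real inputs of at least logarithmic dimension, and up to logarithmic factors in the exponent on $\{\pm1\}^n$. In both cases the answer is the Perceptron's bound. The proofs construct counterexamples in which each group of inputs, taken alone, looks like noise. The target is visible essentially only in the dependence between groups, which no weight observes.

## 2 Problem Formulation

A target $f(x)=\operatorname{sign}(\langle w^*,x\rangle-\theta^*)$ is fixed in advance, where $\operatorname{sign}(0)=1$. In round $t$ the learner holds a classifier $h_t$. An adversary inspects this classifier and its weights, and returns a *counterexample* $(x_t,y_t)$ with $y_t=f(x_t)\ne h_t(x_t)$. We consider two settings.

- **Margin $\gamma$.** Here $w^*\in\mathbb R^d$ is a unit vector and $\theta^*=0$. Examples must satisfy $\|x_t\|\le1$ and $y_t\langle w^*,x_t\rangle\ge\gamma$.
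- **Boolean inputs.** Here $x_t\in\{\pm1\}^n$ and the target is any threshold function.

Partition the input coordinates into *blocks*. The learner has a *public record*, which always contains a random string $\omega$ and the earlier labels. The *view* of a block consists of the public record and the restrictions of all earlier inputs to that block.

A **local gate** predicts by
$$h_t(x)=\operatorname{sign}(\langle w_t,x\rangle-\theta_t).$$
The weights in each block are a function of that block's view, and $\theta_t$ is a function of the public record. The record contains only $\omega$ and the labels. These also determine the earlier predictions, since every round is a mistake.

A **local network of width $r$** predicts by
$$h_t(x)=F_t(W_tx),\qquad W_t\in\mathbb R^{r\times d}.$$
Its public record also contains all earlier pre-activations $W_{t'}x_{t'}$, with infinite precision. The columns of $W_t$ in each block are a function of that block's view. The map $F_t:\mathbb R^r\to\{\pm1\}$ is a function of the public record.

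All these functions are measurable and otherwise arbitrary, and we take them to be defined on all histories. A local gate is a special case of a local network of width one. We call a rule *synaptic* if its blocks are single coordinates. Merging blocks only enlarges the class of rules, so our lower bounds apply to all synaptic rules.

For example, take a feedforward network with $r$ neurons in its first layer, trained by backpropagation. Let $F_t$ comprise the first-layer biases and all later layers. The partial derivative for a first-layer weight is its own input multiplied by a number computable from the public record. Hence SGD, momentum, AdaGrad, Adam and any other coordinate-wise optimizer give synaptic networks. Clipping by a global gradient norm and full-matrix preconditioning are not covered.

We say that a rule *can be forced to make $T$ mistakes* if, for some target and some adversary, the first $T$ rounds all produce legal counterexamples with probability at least $0.9$.

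Throughout, $c$ and $C$ denote positive absolute constants, $\Gamma$ is a standard Gaussian variable, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ for a random variable $Z$.

## 3 Main Result

Our first result concerns data with a margin. If $d\ge C\log(1/\gamma)$, the optimal number of mistakes of a synaptic network of width at most $d/6$ is
$$\Theta(1/\gamma^2)$$
(Corollary 2). The lower bound holds even if there are only three blocks, with free communication inside each (Theorem 1). The usual proof that $1/\gamma^2$ mistakes are necessary uses $1/\gamma^2$ orthogonal inputs. For local rules, exponentially fewer dimensions have the same effect.

Our second result concerns Boolean inputs. Every synaptic gate on $\{\pm1\}^n$ can be forced to make
$$2^{\Omega(n/\log n)}$$
mistakes, and this remains true with only $O(\log n)$ blocks (Theorem 3). Together with the Perceptron's guarantee, this identifies the optimal bound as $2^{n^{1\pm o(1)}}$.

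We also show that the restrictions in the model matter. One public bit per round, a first layer of width $d$, or a non-adaptive sequence of examples each removes the corresponding lower bound (Proposition 7).

Section 4 reviews earlier work. Sections 5 and 6 treat real and Boolean inputs, Section 7 gives the positive results, and Section 8 lists what remains open. Complete proofs appear in the appendix.

## 4 Related Work

Maass and Turán (1994) learn Boolean threshold functions with $O(n^2\log n)$ mistakes by a centralized algorithm. Their lower bound for distributed learning concerns rules that change each weight by one of a bounded number of commuting operations. It follows by counting the hypotheses that such a rule can reach. Counting does not extend to our model, where a synapse has exponentially many possible histories. Baldi and Sadowski (2016) give a general discussion of local rules.

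Schmitt (1998) proved further lower bounds for Perceptron-like rules. Servedio (2002) proved lower bounds for the Perceptron and Winnow in the PAC model, and made his conjecture on that basis. Our bounds cover all local rules, but use adaptively chosen counterexamples. Proposition 7 shows that adaptivity is necessary at this level of generality. We do not settle the PAC version of the conjecture for more restricted rules.

Another line of work limits the memory of an optimizer (Marsden et al., 2022). The closest result is that of Blanchard (2024). For convex feasibility with accuracy $e^{-d^{o(1)}}\le\epsilon\le d^{-1/2}$, he shows that nearly linear memory requires nearly $1/\epsilon^2$ queries. Our restriction is on the flow of information, and memory is unlimited. Our bounds also reach exponentially small margins and Boolean inputs.

Distributed learning is often studied with the examples split between parties (Balcan et al., 2012). Here the coordinates are split and there are no messages. This is closer to the uncoupled dynamics of Hart and Mas-Colell (2003).

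Our proofs use several ideas from probability and discrepancy theory. Coupling given laws so that their sum is constant is known as joint mixability (Wang and Wang, 2016), and the Gaussian coupling in Theorem 1 is a standard example. Lemma 10 is a weak form of a result of Mao, Wang and Wang (2019). Lemma 4 uses differences of cube points, as in partial coloring (Beck, 1981), and a minimax argument for subgaussian distributions, as in Dadush et al. (2019). Lemma 5 is in the spirit of results on typical projections (Diaconis and Freedman, 1984). Lemma 8 combines Strassen's theorem (1965) with the vertex argument behind the Shapley–Folkman lemma (Starr, 1969).

## 5 Real Inputs with a Margin

### 5.1 Upper Bound

The Perceptron is synaptic and makes at most $1/\gamma^2$ mistakes (Novikoff, 1962). The same order is attained by ordinary training of a nonlinear network. Consider a two-layer Leaky ReLU network of even width $r$. Fix half of its output weights to $1/\sqrt r$ and half to $-1/\sqrt r$, and initialize each hidden weight vector with norm at most $1/\sqrt r$. For a fixed slope and step size, SGD on the hinge loss makes $O(1/\gamma^2)$ nonzero updates (Brutzkus et al., 2018).

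### 5.2 Lower Bound

**Theorem 1.** *There is a constant $c>0$ such that the following holds. Suppose there are three blocks, each with at least $m$ coordinates. Let $r<m$ and $s=m-r$. Every local network of width $r$ can be forced to make*
$$\Big\lfloor c\min\Big\{\frac{s}{m\gamma^2},\ e^{cs}\Big\}\Big\rfloor$$
*mistakes on data with margin $\gamma$.*

We outline the argument here and give the details in Appendix A.1. The adversary gives each block a Gaussian vector from the kernel of that block's weight matrix. All pre-activations vanish, so the prediction is known in advance and the public record reveals nothing. The three contributions to $\langle w^*,x\rangle$ are Gaussian. As long as their standard deviations satisfy the triangle inequality, they can be coupled to cancel exactly. A small drift toward the target then supplies the margin. This drift is all that a block sees of the target, and it takes on the order of $s/(m\gamma^2)$ rounds to become useful.

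**Corollary 2.** *Let $\gamma$ be sufficiently small, $d\ge C\log(1/\gamma)$ and $1\le r\le d/6$. The smallest worst-case expected number of mistakes of a synaptic network of width $r$ is $\Theta(1/\gamma^2)$.*

Indeed, with $m=\lfloor d/3\rfloor$ we have $s\ge m/3$ and $e^{cs}\ge1/\gamma^2$. In this range, neither additional layers nor a better coordinate-wise optimizer can improve the bounds of Section 5.1 by more than a constant factor.

## 6 Boolean Inputs

Every threshold function on $\{\pm1\}^n$ has integer weights of size $2^{O(n\log n)}$ (Muroga et al., 1961). The Perceptron therefore makes $2^{O(n\log n)}$ mistakes. We show that this exponent is nearly optimal.

**Theorem 3.** *There are constants $c,C>0$ such that the following holds for all sufficiently large $n$. Partition the inputs into $\lceil C\log n\rceil$ blocks whose sizes differ by at most one. Every local gate can be forced to make $\lfloor2^{cn/\log n}\rfloor$ mistakes on a threshold function over $\{\pm1\}^n$.*

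Two steps of the Gaussian construction fail on the cube. There may be no input orthogonal to the current weights, and the contributions to the target no longer have a known law. Approximating the construction with inverse-polynomial error would give only a polynomial bound. The next two subsections replace both steps with exponentially small error. In the rest of this section, $m$ is sufficiently large.

### 6.1 Answering a Single Block

A pair of Boolean inputs encodes a number in $\{-1,0,1\}$ through its average. Call a distribution on $v\in\{-1,0,1\}^m$ *regular* if
$$\mathbb Ev=0,\qquad \|v\|^2\ge m/4\ \text{ always},\qquad \mathbb E e^{\langle\xi,v\rangle^2/4}\le3\ \text{ for every unit vector }\xi .$$

**Lemma 4.** *For every $w\in\mathbb R^m$ there is a regular distribution $\mu_w$ such that $\mu_w(\langle w,v\rangle>0)\le2e^{-m/8}$.*

The distribution $\mu_w$ does not depend on the target. We next describe its projection on a random target direction. For a real random variable $Z$ and $q\in(0,1)$, define
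$$\|Z\|_*=\sup_{p\ge2}\frac{\|Z\|_p}{\sqrt{\min\{p,m\}}},\qquad \ell(q)=\min\{m,\ 2+\log(1/q)\}.$$
Let $S_q(Z)$ be the mean of the top $q$-fraction of the law of $Z$, and put $\tau=e^{-m/2048}$. Given constants $c_1,C_1>0$, call a centered, finitely supported variable $X$ *good* if:

- **(G1)** $\|X\|_*\le C_1$.
- **(G2)** $S_q(X)\ge c_1\sqrt{\ell(q)}$ and $S_q(-X)\ge c_1\sqrt{\ell(q)}$ for all $q\le1/2$.
- **(G3)** $X+\tau\Gamma$ has an $m$-Lipschitz density, where $\Gamma$ is independent of $X$.

**Lemma 5.** *There are constants $c_1,C_1,c>0$ with the following property. Fix a regular distribution $\mu$ and draw $u\sim N(0,I_m)$. With probability at least $1-e^{-cm}$ over $u$, the law of $\langle u,v\rangle/\sqrt m$ under $v\sim\mu$ is good.*

We fix these values of $c_1$ and $C_1$ from now on.

### 6.2 Cancellation Across Blocks

The main step shows that a weighted sum of a few good variables can be made positive with overwhelming probability, although its mean is zero.

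**Proposition 6.** *There are $k\le C\log m$ and positive numbers $\lambda_1,\dots,\lambda_k$, depending only on $m$, such that any $k$ good laws have a coupling $(X_1,\dots,X_k)$ with*
$$\mathbb P\Big(\sum_{j=1}^k\lambda_jX_j>0\Big)\ge1-e^{-cm}.$$

The proof first uses (G3) to set aside small uniform components of five of the variables. By (G1) and (G2), a constant number of further variables can halve whatever remains of the sum. After $O(\log m)$ halvings, the remainder is small enough for the uniform components to cancel it exactly. An exponentially small cyclic shift then makes the total positive.

To prove Theorem 3, we give block $j$ a random target direction scaled by $\lambda_j$ and answer it according to Lemma 4. Proposition 6 couples these answers so that the label is correct. The view of every block is then exactly independent of the target, so Lemma 5 applies again in the next round. Appendix A.2 contains the proofs for this section.

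## 7 Success Cases

Each of the following changes to the model allows efficient learning. The short proofs are in Appendix A.3.

**Proposition 7.**

1. *A synaptic network of width $d$ can learn with margin $\gamma\le1$ while making at most $d\log_2(5/\gamma)$ mistakes.*
2. *If one synapse per round may append one bit to the public record, a synaptic gate can learn every Boolean threshold function with $O(n^3\log n)$ mistakes.*
3. *Suppose the examples are fixed independently of $\omega$, all of them are shown to the learner, and the gate's outputs are public. Then a synaptic gate can learn every Boolean threshold function with $O(n^3\log n\,\log(n/\delta))$ mistakes, with probability at least $1-\delta$.*

By part 1 and Corollary 2, when $d\ge C\log(1/\gamma)$, a first layer of width linear in $d$ is necessary for a synaptic network to improve on the order $1/\gamma^2$. It also suffices to obtain the bound $O(d\log(1/\gamma))$.

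## 8 Conclusion

The slow worst-case convergence of the Perceptron is a consequence of locality. Memory, randomization and computation at the synapses do not improve its margin bound once the dimension is logarithmic. On $\{\pm1\}^n$ they can improve the exponent of its bound by at most logarithmic factors.

Several questions remain. The optimal Boolean exponent lies between $n/\log n$ and $n\log n$. Theorem 3 does not transfer directly to inputs in $\{0,1\}^n$, because changing the encoding moves $\sum_iw_i$ into the threshold, which is not a local operation. Finally, Theorem 1 uses three blocks, and we do not know whether two blocks can learn efficiently.

## A Appendix

In both lower bounds we draw the target at random, independently of $\omega$, and describe an adversary that uses only the target and the current classifier. For the analysis, the process continues even after an illegal example. We show that, for every fixed $\omega$, all of the first $T$ examples are legal counterexamples with probability at least $0.9$. Averaging then gives a single target for which this holds over $\omega$ and the adversary's coins.

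### A.1 Proofs for Section 5

#### A.1.1 Proof of Theorem 1

Keep $m$ coordinates of each block and set all other inputs to zero. Let $u=(u_1,u_2,u_3)\sim N(0,I_{3m})$ and $w^*=u/\|u\|$. Let $T$ be the bound in the theorem, and put $\beta=6\gamma\sqrt m$.

Call a vector in $\mathbb R^s$ *typical* if its norm lies in $[\frac23\sqrt s,\frac43\sqrt s]$. By chi-square concentration, a standard Gaussian vector is atypical with probability at most $2e^{-c_0s}$, for an absolute constant $c_0>0$.

**The adversary.** Let $W_{t,j}\in\mathbb R^{r\times m}$ be the weights of block $j$. By a fixed measurable procedure applied to $W_{t,j}$, choose $Q_{t,j}\in\mathbb R^{m\times s}$ with orthonormal columns and $W_{t,j}Q_{t,j}=0$. Set
$$p_{t,j}=Q_{t,j}^\top u_j,\qquad \hat p_{t,j}=p_{t,j}/\|p_{t,j}\|,$$
where $\hat p_{t,j}$ is a fixed unit vector if $p_{t,j}=0$.

If all three $p_{t,j}$ are typical, their norms satisfy the triangle inequalities. There are then unit vectors $\xi_1,\xi_2,\xi_3\in\mathbb R^2$ with $\sum_j\|p_{t,j}\|\xi_j=0$. Draw a fresh $G\sim N(0,I_2)$ and put $\zeta_j=\langle\xi_j,G\rangle$. Each $\zeta_j$ is standard Gaussian, and
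$$\sum_{j=1}^3\|p_{t,j}\|\,\zeta_j=0.\tag{1}$$
If some $p_{t,j}$ is atypical, take the $\zeta_j$ to be independent standard Gaussians instead.

Let $g^\perp_{t,j}$ be a fresh standard Gaussian vector in the orthogonal complement of $\hat p_{t,j}$, and define
$$g_{t,j}=(\beta+\zeta_j)\hat p_{t,j}+g_{t,j}^\perp,\qquad z_t=\frac{1}{3\sqrt s}\big(Q_{t,j}g_{t,j}\big)_{j=1}^3 .$$
The adversary returns $y_t=-F_t(0)$ and $x_t=y_tz_t$. Since $W_tx_t=0$, we always have $h_t(x_t)\neq y_t$.

**Legality.** Let $E_j$ be the event that $p_{t,j}$ or $g_{t,j}$ is atypical for some $t\le T$. Suppose no $E_j$ occurs and $\|u\|\le4\sqrt m$. Then $\|x_t\|\le 4\sqrt3/9<1$, and by (1),
$$y_t\langle w^*,x_t\rangle=\frac{\beta\sum_j\|p_{t,j}\|}{3\sqrt s\,\|u\|}\ge\frac{\beta}{6\sqrt m}=\gamma .$$
Chebyshev's inequality for $\|u\|^2$ gives $\mathbb P(\|u\|>4\sqrt m)\le6/169<0.04$. It remains to bound $\mathbb P(E_j)$.

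**The view of one block.** Fix $\omega$. All pre-activations are zero, so by induction the maps $F_t$ and the labels are deterministic. Hence $Q_{t,j}$ is a function of $g_{1,j},\dots,g_{t-1,j}$, and $\hat p_{t,j}$ is a function of these vectors and $u_j$. Conditioned on $u$ and the entire past, $g_{t,j}$ has law $N(\beta\hat p_{t,j},I_s)$, whichever way the $\zeta_j$ were drawn.

Let $\mathbb P_0$ be the law under which $u_j,g_{1,j},\dots,g_{T,j}$ are independent standard Gaussian vectors. By the preceding paragraph, the true law of these vectors has density
$$\Lambda=\prod_{t=1}^T\exp\big(\beta\langle\hat p_{t,j},g_{t,j}\rangle-\beta^2/2\big)$$
with respect to $\mathbb P_0$. Integrating out $g_{T,j},\dots,g_{1,j}$ in this order gives $\mathbb E_0\Lambda^2=e^{\beta^2T}$.

Under $\mathbb P_0$, the matrix $Q_{t,j}$ is independent of $u_j$, so $p_{t,j}\sim N(0,I_s)$. Therefore $\mathbb P_0(E_j)\le4Te^{-c_0s}$. We have $\beta^2T\le36cs$ and $T\le ce^{cs}$, so the Cauchy–Schwarz inequality gives
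$$\mathbb P(E_j)^2\le \mathbb E_0\Lambda^2\cdot\mathbb P_0(E_j)\le4c\,e^{(37c-c_0)s}.$$
Take $c=\min\{c_0/37,\,10^{-4}\}$. Then $\mathbb P(E_j)\le0.02$ for each $j$, and the total failure probability is at most $0.1$. ∎

### A.2 Proofs for Section 6

We use the following facts about $S_q$. If $Z$ is a function of a random variable $v$, then
$$S_q(Z)=\frac1q\sup\big\{\mathbb E[Z\psi(v)]:\ 0\le\psi\le1,\ \mathbb E\psi(v)=q\big\}.\tag{2}$$
The function $S_q(Z)$ is nonincreasing in $q$, and $qS_q(Z)$ is concave. If $Z$ is centered, then $qS_q(Z)=(1-q)S_{1-q}(-Z)\ge0$. Hölder's inequality in (2) gives $S_q(Z)\le q^{-1/p}\|Z\|_p$. Taking $p=2+\log(1/q)$ yields
$$S_q(Z)\le e\,\|Z\|_*\sqrt{\ell(q)}.\tag{3}$$
Letting $p\to\infty$ in the definition of the norm also gives $|Z|\le\sqrt m\,\|Z\|_*$ almost surely.

We need Strassen's theorem in its quantile form (Strassen, 1965; Shaked and Shanthikumar, 2007, Section 3.A):

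> If $Z$ and $X$ are integrable, have equal means, and $S_q(Z)\le S_q(X)$ for all $q\in(0,1)$, then they have a coupling with $\mathbb E[X\mid Z]=Z$.

For centered variables, the identity above shows that it suffices to check $S_q(Z)\le S_q(X)$ and $S_q(-Z)\le S_q(-X)$ for $q\le1/2$.

#### A.2.1 Proof of Lemma 4

Let $\mathcal M$ be the set of distributions on $\{v\in\{-1,0,1\}^m:\|v\|^2\ge m/4\}$ that have mean zero and give mass at most $2e^{-m/8}$ to $\{\langle w,v\rangle>0\}$. This set is compact and convex.

Fix a finitely supported distribution $\nu$ on unit vectors, and put
$$\Phi(x)=\mathbb E_{\xi\sim\nu}\,e^{\langle\xi,x\rangle^2/4}.$$
The function $\Phi$ is even and convex. For $a$ uniform on $\{\pm1\}^m$ and a unit vector $\xi$,
$$\mathbb E_ae^{\langle\xi,a\rangle^2/4}=\mathbb E_\Gamma\mathbb E_ae^{\Gamma\langle\xi,a\rangle/\sqrt2}\le\mathbb Ee^{\Gamma^2/4}=\sqrt2 .$$
By Markov's inequality, at least half of the cube satisfies $\Phi\le3$.

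By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of the cube. Greedy selection therefore gives $N\ge\frac12e^{m/8}\geq 2$ points with $\Phi\le3$ and pairwise Hamming distances above $m/4$. Order them so that
$$\langle w,a_1\rangle\ge\dots\ge\langle w,a_N\rangle,$$
and set $a_{N+1}=a_1$.

Let $v=(a_{i+1}-a_i)/2$ for $i$ uniform in $\{1,\dots,N\}$. Its mean telescopes to zero, its squared norm exceeds $m/4$, and $\langle w,v\rangle\le0$ unless $i=N$. So its law belongs to $\mathcal M$. Moreover,
$$\Phi(v)\le\tfrac12\big(\Phi(a_{i+1})+\Phi(-a_i)\big)\le3 .$$

Thus for every $\nu$, some member of $\mathcal M$ has $\mathbb E\Phi(v)\le3$. By the minimax theorem, for every finite set of unit vectors, a single member of $\mathcal M$ satisfies $\mathbb Ee^{\langle\xi,v\rangle^2/4}\le3$ for all $\xi$ in that set. By compactness, a single member does so for all unit vectors. ∎

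The set $\mathcal M$ depends on $w$ only through the signs of finitely many linear forms. We may therefore choose $w\mapsto\mu_w$ to be measurable, with finitely many values.

#### A.2.2 Proof of Lemma 5

Write $X_u=\langle u,v\rangle/\sqrt m$. For each $u$, this variable is centered and finitely supported.

**(G1).** For a unit vector $\xi$, regularity gives
$$\mathbb P(|\langle\xi,v\rangle|>a)\le3e^{-a^2/4}.\tag{4}$$
Hence $\|\langle\xi,v\rangle\|_p\le C\sqrt p$. Also $|\langle\xi,v\rangle|\le\sqrt m$. So for an absolute constant $C_0\geq 1$,
$$\|X_u\|_*\le C_0\|u\|/\sqrt m.\tag{5}$$
With probability at least $1-e^{-m/2}$ we have $\|u\|\le2\sqrt m$. This gives (G1) with $C_1=2C_0$.

**(G2).** Let $f_q(u)=S_q(X_u)$. By (2), $f_q$ is a supremum of linear functions of $u$. By (3) and (5), it is therefore Lipschitz with constant $eC_0\sqrt{\ell(q)/m}$.

Choose an absolute constant $\epsilon\in(0,1)$ such that
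$$\mathbb P\Big(\Gamma>6\epsilon\sqrt{2+\log(1/q)}\Big)>2q\quad\text{for all }q\le1/8.\tag{6}$$
This is possible because the upper $2q$-quantile of $\Gamma$, divided by $\sqrt{2+\log(1/q)}$, is positive and continuous on $(0,1/8]$ and tends to $\sqrt2$ as $q\to0$.

Put $\kappa=\epsilon^2/(2e^2C_0^2)$. By Gaussian concentration, each of the events
$$f_q(u)>\mathbb Ef_q+\epsilon\sqrt{\ell(q)},\qquad f_q(u)<\mathbb Ef_q-\epsilon\sqrt{\ell(q)}\tag{7}$$
has probability at most $e^{-\kappa m}$.

Fix $q\in[e^{-\kappa m},1/8]$ and let $a=\mathbb Ef_q+\epsilon\sqrt{\ell(q)}>0$. If $f_q(u)\le a$, then $\mathbb P_v(X_u>a)\le q$. Hence
$$\mathbb P_{u,v}(X_u>a)\le q+e^{-\kappa m}\le2q .$$
On the other hand, for fixed $v$, the variable $X_u$ is a centered Gaussian with variance at least $1/4$. So $\mathbb P(\Gamma>2a)\le2q$, and (6) implies $a>3\epsilon\sqrt{\ell(q)}$. Thus $\mathbb Ef_q>2\epsilon\sqrt{\ell(q)}$. By (7),
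$$f_q(u)\ge\epsilon\sqrt{\ell(q)}\tag{8}$$
except with probability $e^{-\kappa m}$.

Take a union bound so that (8) holds at all of the $O(m)$ powers of two in $[e^{-\kappa m},1/8]$. We extend it to the other values of $q$.

- For $q\le1/8$, let $q'$ be the smallest of these powers with $q'\ge q$. Then $f_q\ge f_{q'}$ and $\ell(q')\ge c\,\ell(q)$.
- For $1/8<q\le1/2$, the function $qf_q$ is concave and tends to zero as $q\to1$. This gives $f_q\ge\frac{1-q}{7q}f_{1/8}\ge f_{1/8}/7$, while $\ell(q)\le\ell(1/8)$.

The law of $-v$ is regular too, so the same argument applies to $-X_u$. This proves (G2) for a suitable $c_1$.

**(G3).** Let $\varphi_u(b)=\mathbb E_ve^{ibX_u}$, and let $v'$ be an independent copy of $v$. Since $\|v'\|\le\sqrt m$, (4) gives
$$\mathbb P(\langle v,v'\rangle>m/8)\le3e^{-m/256}.$$
Outside this event, $\|v-v'\|^2\ge m/4$. So for $|b|\ge\sqrt m$,
$$\mathbb E_u|\varphi_u(b)|^2=\mathbb E_{v,v'}e^{-b^2\|v-v'\|^2/(2m)}\le e^{-m/8}+3e^{-m/256}\le4e^{-m/256}.$$
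By Fourier inversion, the density $\rho$ of $X_u+\tau\Gamma$ satisfies
$$\sup|\rho'|\le\frac m{2\pi}+D(u),\qquad D(u)=\frac1{2\pi}\int_{|b|\ge\sqrt m}|b|\,|\varphi_u(b)|\,e^{-\tau^2b^2/2}\,db .$$
We have
$$\mathbb ED\le\frac1{2\pi}\cdot2e^{-m/512}\cdot2\tau^{-2}\le e^{-m/1024}.$$
Thus $D\le1$ except with probability $e^{-m/1024}$, and then $\sup|\rho'|\le m$.

Adding the failure probabilities of the three conditions completes the proof. ∎

#### A.2.3 Proof of Proposition 6

We begin with three lemmas. Put $K=\lceil(4eC_1/c_1)^2\rceil$ and $\eta=m^{-2}$.

**Lemma 8.** *Let $Z$ be centered and finitely supported, with $\|Z\|_*\le\sigma$ for some $\sigma>0$. Put $\lambda=e\sigma/(c_1K)$. Any $K$ good laws can be coupled with $Z$ so that $Z'=Z+\lambda\sum_{i=1}^KX_i$ satisfies*
$$\mathbb E[Z'\mid Z]=0,\qquad \|Z'\|_*\le\sigma/2 .$$

*Proof.* By (3), $S_q(\pm Z/(\lambda K))\le c_1\sqrt{\ell(q)}$. By (G2) and Strassen's theorem, each $X_i$ has a coupling with $Z$ in which its conditional law $\nu_i^z$, given $Z=z$, has mean $-z/(\lambda K)$.

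For each $z$, consider the polytope of tuples $(\nu_1,\dots,\nu_K)$ in which $\nu_i$ is a distribution on the support of $X_i$ and the $K$ means sum to $-z/\lambda$. It is defined by nonnegativity and $K+1$ linear equations. Each vertex thus has at most $K+1$ nonzero entries, so at most one of its distributions is not a point mass.

The tuple $(\nu_1^z,\dots,\nu_K^z)$ lies in this polytope and is therefore a mixture of vertices. Given $Z=z$, draw a vertex from this mixture, and then draw each $X_i$ from its $i$th distribution. Each $X_i$ has the required law.

Let $\mathcal F$ be generated by $Z$ and the chosen vertex. Then
$$Z'=\lambda\sum_{i=1}^K\big(X_i-\mathbb E[X_i\mid\mathcal F]\big),$$
so $\mathbb E[Z'\mid Z]=0$. At most one term of this sum is nonzero. Hence, for $p\ge2$,
$$\|Z'\|_p^p=\lambda^p\sum_{i=1}^K\big\|X_i-\mathbb E[X_i\mid\mathcal F]\big\|_p^p\le K\Big(2\lambda C_1\sqrt{\min\{p,m\}}\Big)^p .$$
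It follows that $\|Z'\|_*\le2\sqrt K\lambda C_1\le\sigma/2$. ∎

**Lemma 9.** *A good variable $X$ can be written, on an extended probability space, as*
$$X=Y+U-B\tau\Gamma,$$
*with the following properties.*

- *$B\in\{0,1\}$ and $\mathbb P(B=0)=1/5$.*
- *$Y$ is finitely supported, $\|Y\|_*\le C_1+2$, and $|\mathbb EY|\le\tau$.*
- *If $B=0$ then $U=0$. Given $Y$ and $B=1$, the variable $U$ is uniform on $[-\eta,\eta]$.*

*Proof.* Let $\rho$ be the density of $\tilde X=X+\tau\Gamma$, and put $A=C_1\sqrt m+1$. Tile $\mathbb R$ by intervals of length $2\eta$. On each interval meeting $[-A,A]$, let $\rho_0$ equal the minimum of $\rho$ on that interval. Set $\rho_0=0$ elsewhere. By (G1) and (G3),
$$\int\rho_0\ge1-\mathbb P(\tau|\Gamma|>1)-2\eta m(2A+4\eta)\ge\frac45$$
for large $m$. Scale $\rho_0$ down so that its integral is exactly $4/5$.

Given $(X,\Gamma)$, let $B=1$ with probability $\rho_0(\tilde X)/\rho(\tilde X)$. If $B=1$, let $Y$ be the center of the interval containing $\tilde X$, and let $U=\tilde X-Y$. If $B=0$, let $Y=X$ and $U=0$.

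The decomposition holds by construction. The conditional uniformity of $U$ holds because $\rho_0$ is constant on each interval. Since $\mathbb EX=\mathbb EU=0$, we get $|\mathbb EY|\le\tau$. Finally, we have both $|Y|\le|X|+\eta+\tau|\Gamma|$ and $|Y|\le C_1\sqrt m+2$. Using the first bound for $p\le m$ and the second for $p>m$ gives $\|Y\|_*\le C_1+2$. ∎

**Lemma 10.** *Every centered, finitely supported law on $[-\eta,\eta]$ is the law of a sum of four, possibly dependent, variables that are each uniform on $[-\eta,\eta]$.*

*Proof.* Such a law is a mixture of centered laws with at most two atoms, and the claim is preserved under mixtures. The point mass at zero is the law of $U-U+U-U$. So suppose the atoms are $a>0$ and $-b<0$, and put $L=(a+b)/2\le\eta$.

Let $V$ be uniform on $[-L,L)$, and let $V'$ be its cyclic shift by $a$ within this interval. Then $V'-V$ is centered and takes the values $a$ and $-b$, so it has the required law. Both $V'$ and $-V$ are uniform on $[-L,L]$. It remains to write such a variable as a sum of two uniform variables on $[-\eta,\eta]$.

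Let $\Theta$ be uniform on the unit sphere of $\mathbb R^3$. Its projection on any unit vector is uniform on $[-1,1]$. Choose unit vectors $\xi_1,\xi_2$ with $\eta\|\xi_1+\xi_2\|=L$. Then $\eta\langle\xi_1,\Theta\rangle$ and $\eta\langle\xi_2,\Theta\rangle$ are uniform on $[-\eta,\eta]$, and their sum is uniform on $[-L,L]$. ∎

We now construct the coupling of Proposition 6.

**Step 1: setting aside uniform components.** Put $\lambda_1=\dots=\lambda_5=1$ and apply Lemma 9 to the first five laws. Choose a uniform index in $\{1,\dots,5\}$. Set $B_j=0$ for that index and $B_j=1$ for the other four. Draw each $Y_j$ from its conditional law given $B_j$. Each pair $(Y_j,B_j)$ then has the correct law. Let $\mathcal G$ be generated by these five pairs, and define
$$Z_0=\sum_{j=1}^5(Y_j-\mathbb EY_j),\qquad\text{so that}\quad \|Z_0\|_*\le\sigma_0:=10(C_1+2).$$

**Step 2: halving.** Put $J=\lceil\log_2(\sigma_0m^{5/2})\rceil$ and $k=5+KJ=O(\log m)$. For $i=1,\dots,J$, apply Lemma 8 to $Z_{i-1}$ and the next $K$ laws, with $\sigma=2^{1-i}\sigma_0$. Call the result $Z_i$. This defines the remaining coefficients $\lambda_j$, which depend only on $m$.

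At each stage, draw the new variables conditionally on $Z_{i-1}$ alone, using fresh randomness. Then $Z_i$ has conditional mean zero given everything drawn at earlier stages. Consequently,
$$Z_J=Z_0+\sum_{j>5}\lambda_jX_j,\qquad\mathbb E[Z_J\mid\mathcal G]=0,\qquad|Z_J|\le2^{-J}\sigma_0\sqrt m\le\eta .$$

**Step 3: exact cancellation.** Conditionally on $\mathcal G$, apply Lemma 10 to the law of $-Z_J$. Draw the four summands conditionally on their sum being the realized value of $-Z_J$. Use them as the variables $U_j$ for the four indices with $B_j=1$, and set the fifth $U_j$ to zero. Given $\mathcal G$, each of the four summands is uniform on $[-\eta,\eta]$.

Now shift the first of the four cyclically by $\sqrt\tau$ within $[-\eta,\eta)$. This preserves its conditional law. Except with probability $\sqrt\tau/(2\eta)$, the shift does not wrap around, and
$$Z_J+\sum_{j=1}^5U_j=\sqrt\tau.\tag{9}$$

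Each triple $(Y_j,B_j,U_j)$ has the law given by Lemma 9. Draw $(X_j,\Gamma_j)$ from its conditional law given this triple. All $k$ variables now have their prescribed marginals.

When (9) holds,
$$\sum_{j=1}^k\lambda_jX_j=\sqrt\tau+\sum_{j=1}^5\big(\mathbb EY_j-B_j\tau\Gamma_j\big)\ge\sqrt\tau-\tau\sum_{j=1}^5\big(1+|\Gamma_j|\big).$$
By Markov's inequality, the right side is positive except with probability $10\sqrt\tau$. The total failure probability is at most $(m^2/2+10)\sqrt\tau\le e^{-cm}$. ∎

#### A.2.4 Proof of Theorem 3

Take $C$ from Proposition 6, and let $m=\lfloor n/(2\lceil C\log n\rceil)\rfloor$. Every block has at least $2m$ inputs, and there are at least $k$ blocks, where $k$ is given by Proposition 6. In each of the first $k$ blocks, designate two groups of $m$ inputs.

Draw independent vectors $u_1,\dots,u_k\sim N(0,I_m)$. Give both designated groups of block $j$ the target weights $\lambda_ju_j/(2\sqrt m)$. All other target weights, and the target threshold, are zero.

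**The adversary.** In round $t$, let $w_j,w_j'\in\mathbb R^m$ be the learner's weights on the two groups of block $j$. Put $\mu_{t,j}=\mu_{w_j+w_j'}$, as in Lemma 4. Draw $(v_{t,1},\dots,v_{t,k})$ from a coupling of $\mu_{t,1},\dots,\mu_{t,k}$ that maximizes the probability of
$$\sum_{j=1}^k\lambda_j\langle u_j,v_{t,j}\rangle>0.\tag{10}$$
This is a finite linear program, and only finitely many such programs can arise. So a maximizer can be chosen measurably.

Define $b_j\in\{-1,0,1\}^m$ to be zero wherever $v_{t,j}$ is nonzero, and equal to $-\operatorname{sign}(w_j-w_j')$ on the other coordinates. Construct $z_t\in\{\pm1\}^n$ by placing $v_{t,j}+b_j$ and $v_{t,j}-b_j$ on the two groups of block $j$. On every remaining coordinate $i$, place $-\operatorname{sign}((w_t)_i)$. Then
$$\langle w_t,z_t\rangle\le\sum_{j=1}^k\langle w_j+w_j',v_{t,j}\rangle,\qquad \langle w^*,z_t\rangle=\frac1{\sqrt m}\sum_{j=1}^k\lambda_j\langle u_j,v_{t,j}\rangle .$$

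Set $y_t=1$ if $\theta_t>0$ and $y_t=-1$ otherwise, and return $x_t=y_tz_t$. If $\langle w_t,z_t\rangle\le0$, the gate outputs $-y_t$ in both cases. If (10) holds, then $f(x_t)=y_t$. The example is therefore a legal counterexample whenever (10) holds and $\langle w_j+w_j',v_{t,j}\rangle\le0$ for every $j$.

**The view of one block.** Fix $\omega$. By induction, the thresholds and the labels are deterministic. The inputs of block $j$ in round $t$ are determined by $v_{t,j}$, the label, and that block's own weights. So $\mu_{t,j}$ is a function of $v_{1,j},\dots,v_{t-1,j}$.

Conditioned on $u=(u_1,\dots,u_k)$ and the entire past, $v_{t,j}$ has law $\mu_{t,j}$. By induction, the conditional law of $(v_{1,j},\dots,v_{t,j})$ given $u$ does not depend on $u$. In particular, $\mu_{t,j}$ is independent of $u_j$ for every $t$ and $j$.

**Failure probability.** By this independence and Lemma 5, all $k$ laws of $\langle u_j,v\rangle/\sqrt m$ under $v\sim\mu_{t,j}$ are good, except with probability $ke^{-cm}$. This is a union bound and needs no independence between blocks.

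When these laws are good, Proposition 6 gives a coupling of the projections. It lifts to a coupling of the $\mu_{t,j}$ by drawing each $v_{t,j}$ conditionally on its projection. The maximizing coupling therefore satisfies (10) except with probability $e^{-cm}$.

By Lemma 4, the probability that some $\langle w_j+w_j',v_{t,j}\rangle$ is positive is at most $2ke^{-m/8}$. A given round thus fails with probability at most
$$(k+1)e^{-cm}+2ke^{-m/8}\le e^{-c'm}$$
for an absolute constant $c'>0$ and large $m$. With probability at least $0.9$, none of the first $\lfloor e^{c'm}/10\rfloor$ rounds fails. Since $m=\Theta(n/\log n)$, the theorem follows. ∎

### A.3 Proofs for Section 7

#### A.3.1 Proof of Proposition 7

**Part 1.** Keep $W_t=I_d$, so that all inputs become public. The unit sphere has a $\gamma/2$-net of size at most $(5/\gamma)^d$, and some net vector classifies every legal example correctly. Let $F_t$ be the majority vote of the net vectors that are consistent with the examples so far. Each mistake removes at least half of them.

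**Part 2.** We use the centralized algorithm of Maass and Turán (1994), whose hypotheses are threshold gates and which makes $O(n^2\log n)$ mistakes. Every synapse, and the threshold, runs a copy of it on the publicly known examples. After a counterexample to the current hypothesis, the synapses spend $n$ rounds publishing its coordinates in turn, ignoring the examples that arrive meanwhile. Each step of the centralized algorithm thus costs at most $n+1$ mistakes.

**Part 3.** We simulate each public bit of part 2 by a window of $L$ rounds. During the window the threshold is $1/2$, and all weights except the sender's are zero. To send $0$, the sender uses weight zero. To send $1$, it uses a fresh random sign in every round.

In the first case all outputs are $-1$. In the second case the outputs are independent uniform signs, because the examples do not depend on $\omega$. Decoding the bit as $1$ exactly when some output is $+1$ therefore errs with probability at most $2^{-L}$. There are $O(n^3\log n)$ bits to send, so $L=O(\log(n/\delta))$ suffices. ∎
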